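# KUHN–TUCKER CONDITIONS FOR ORDER LIPSCHITZ OPERATOR CONSTRAINTS WITHOUT CLOSEDNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Lipschitz programs on a Banach space with a constraint $g(x)\in B$. Here $B$ is convex and $g$ is an order Lipschitz mapping into an order complete vector lattice with an order continuous, locally convex-solid topology. Under first-order calmness we prove a Kuhn–Tucker rule with two positive multipliers, without closedness or compactness assumptions on the data. A single multiplier suffices for inequality constraints. It also suffices for equality and order interval constraints when the two spaces have a Lyapunov property. For order complete Banach lattices we determine exactly when calmness yields a single multiplier bounded by the penalty, for inequality, equality and general convex constraints.

*Mathematics subject classification*: Primary 49K27; Secondary 90C48, 46B42.

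## 1. Introduction and summary

Multiplier rules for finitely many Lipschitz constraints go back to Clarke [2]. Ioffe [5] and Ye [24] gave versions with the smaller subdifferential of Michel and Penot [15]. Kusraev [10], Thibault [21], Papageorgiou [17] and Reiland [18, 19] extended generalized gradients to mappings with values in a vector lattice, where they become sets of linear operators. For an order Lipschitz constraint $g(x)\in B$, Reiland [18, Theorem 2] states the Kuhn–Tucker rule
$$0\in\partial f(\bar x)+\mu\,\partial g(\bar x)+G^\circ .$$
Following Guignard [4], he assumes a tangential constraint qualification and the closedness of two cones in the dual space. Closedness can fail even for linear constraints. His proof also uses the convexity of one of these cones, and Example 1 below shows that the theorem is false in the generality stated.

Later work replaces closedness by calmness or metric subregularity, at the price of further assumptions on $g$. Jourani and Silva [6] take $g$ Gâteaux differentiable. Rules in terms of the scalar function $\mu\circ g$ assume a compactness property of the difference quotients; see Jourani and Thibault [7], Mordukhovich [16, Section 3.1] and, recently, Mao and Ye [13, Theorem 3.8]. Without such a property there are coderivative rules in Asplund spaces (see [13, Theorem 3.3]), but these supply no linear operator. Order Lipschitz mappings into $L_p$ need not have either property, and the scalarized rule can fail for them (Example 2).

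We prove the operator rule under first-order calmness, for convex $B$ and an order continuous range space. The rule comes with a bound on the multiplier and with gradients contained in those of [18]. One multiplier suffices in four cases (Theorem 1). These include inequality constraints on any Banach space, and $L_p$-valued equality constraints, $1\le p<\infty$, on $\mathbb R^n$. For order interval constraints without atomic equalities, and under the same conditions on the spaces, Theorem 2 replaces Reiland's hypotheses by a condition that is necessary and sufficient. Theorem 3 shows that, among order complete Banach lattices, our conditions on the spaces cannot be weakened. The inequality case is close to the order-theoretic calculus of [11, 21]. The principal contributions are the treatment of infinite-dimensional equality constraints and the converse results.

Our proof first produces two positive multipliers and then makes them disjoint. The second step adapts Lindenstrauss's proof of Lyapunov's convexity theorem [12], in the infinite-dimensional form due to Kingman and Robertson [8] and Knowles [9]. In one case we use the Baire category method instead; for its use in Lyapunov's theorem see [14].

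The results are stated in Section 2. Section 3 contains the longer proofs and the examples, and Section 4 records what remains open.

## 2. Main results

### 2.1. Directional derivatives and generalized gradients

Throughout, $X\ne\{0\}$ is a real Banach space. The space $V$ is an order complete vector lattice whose Hausdorff topology is generated by lattice seminorms. For a continuous lattice seminorm $\rho$, the set
$$U_\rho=\{\mu\in V^*:\mu(v)\le\rho(v)\ \text{for all }v\in V\}$$
is convex, solid and weak\* compact.

We call $V$ *order continuous* if $v_\alpha\downarrow0$ implies $v_\alpha\to0$. In that case order intervals are weakly compact. Also, the null ideal of each $\eta\in V_+^*$ is a band, whose disjoint complement is the *carrier* of $\eta$, and disjoint functionals have disjoint carriers. An element $e>0$ is an *atom* if $[0,e]$ consists of multiples of $e$, and $V$ is *atomic* if its atoms generate it as a band. For these notions and facts see [1].

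**DEFINITION 1** [18]. A mapping $g:X\to V$ is *order Lipschitz at* $\bar x$ if the quotients $t^{-1}[g(x+ty)-g(x)]$ lie in one order interval for all $x$ near $\bar x$, all $y$ near $0$ and all small $t>0$. One then puts
$$g^\circ(\bar x;y)=\inf_{\delta>0}\ \sup_{\|x-\bar x\|<\delta,\ 0<t<\delta}t^{-1}[g(x+ty)-g(x)],$$
with $\delta$ small. The set $\partial g(\bar x)$ consists of the continuous linear $T:X\to V$ with $Ty\le g^\circ(\bar x;y)$ for all $y$.

**PROPOSITION 1.** *If $g$ is order Lipschitz at $\bar x$, there is $k\in V_+$ such that*
$$|g(x)-g(x')|\le\|x-x'\|\,k\qquad\text{for }x,x'\text{ near }\bar x.\tag{2.1}$$

**PROOF.** Let the quotients lie in $[m,M]$ for $\|y\|\le r$. For $x\neq x'$ take $t=\|x'-x\|/r$ and $y=(x'-x)/t$. This gives (2.1) with $k=(|m|\vee|M|)/r$. ∎

Thus Definition 1 agrees with Kusraev's Lipschitz condition [10]. In particular $g^\circ(\bar x;\cdot)$ is continuous, so the regularity assumed in [18, Theorem 1] is automatic.

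Let $V$ be order continuous, and let $q(t)\in V$ be order bounded for small $t>0$. We show in Section 3.1 that there is a least $v$ such that $(q(t)-v)^+\to0$ as $t\downarrow0$. Denote it by $\operatorname{ls}q(t)$. The next definition carries the construction of [15] over to $V$.

**DEFINITION 2.** If $V$ is order continuous and $g$ is order Lipschitz at $\bar x$, put
$$g^\diamond(\bar x;y)=\sup_{z\in X}\ \operatorname{ls}\ t^{-1}[g(\bar x+tz+ty)-g(\bar x+tz)].$$
Let $\partial^\diamond g(\bar x)$ be the set of linear $T:X\to V$ with $Ty\le g^\diamond(\bar x;y)$ for all $y$.

For all $y,z\in X$ we then have
$$\big(t^{-1}[g(\bar x+tz+ty)-g(\bar x+tz)]-g^\diamond(\bar x;y)\big)^+\to0\qquad(t\downarrow0).\tag{2.2}$$
If $g$ has a Gâteaux derivative at $\bar x$, it is the only element of $\partial^\diamond g(\bar x)$.

**PROPOSITION 2.** *Under the assumptions of Definition 2, $g^\diamond(\bar x;\cdot)$ is sublinear and $\partial^\diamond g(\bar x)\subset\partial g(\bar x)$. Let $p$ be $g^\circ(\bar x;\cdot)$ or $g^\diamond(\bar x;\cdot)$, and let $D$ be the corresponding gradient.*

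(a) *$D$ is nonempty and convex, and $|Ty|\le\|y\|k$ for $T\in D$. If $T_1,T_2\in D$ and $Q$ is a band projection, then $QT_1+(I-Q)T_2\in D$.*

(b) *For $\nu\in V_+^*$, the set $\nu D=\{\nu T:T\in D\}$ is weak\* compact and convex, with support function $\nu\circ p$.*

Parts (a) and (b) are standard facts about sublinear operators; see [11, 23].

### 2.2. Optimality conditions

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in S=\{x\in A:g(x)\in B\}.$$
We assume that $f:X\to\mathbb R$ is Lipschitz near $\bar x\in S$, that $g$ is order Lipschitz at $\bar x$, and that $B$ is convex. Put $\bar v=g(\bar x)$ and let $P$ be the closed cone generated by $B-\bar v$. Its polar $P^\circ$ is the normal cone to $B$ at $\bar v$. Let $G\subset X$ be a closed convex cone. The conclusion of [18, Theorem 2] is
$$0\in\partial f(\bar x)+\mu\,\partial g(\bar x)+G^\circ,\qquad\mu\in P^\circ.\tag{2.3}$$
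With $J=\{y:Ty\in P\text{ for all }T\in\partial g(\bar x)\}$ and $H^*=\bigcup_{\mu\in P^\circ}\mu\,\partial g(\bar x)$, its hypotheses are as follows. We read closedness in $X^*$ in the weak\* sense.

(R) The point $\bar x$ is a local minimum of $f$ on $S$. The cones $H^*$ and $G^\circ+J^\circ$ are closed, and $G\cap J$ lies in the contingent cone of $S$ at $\bar x$.

We use instead a first-order form of Clarke's calmness [2]. Fix a continuous lattice seminorm $\rho$, and write
$$d_B(v)=\inf_{b\in B}\rho(v-b),\qquad F=f+d_B\circ g.$$

**DEFINITION 3.** The problem is *calm along $G$ with rate* $\gamma\ge0$ if
$$\liminf_{t\downarrow0}t^{-1}[F(\bar x+ty)-F(\bar x)]\ge\gamma\|y\|\qquad(y\in G).\tag{2.4}$$

If $\bar x$ is a local minimum of $F$ on $A$, then (2.4) holds with $\gamma=0$ and with $G$ the Clarke tangent cone of $A$ at $\bar x$. In particular, it holds at every local solution at which there is an error bound $\operatorname{dist}(x,S)\le c\,d_B(g(x))$ for $x\in A$ near $\bar x$, after $\rho$ is multiplied by a constant [2, Proposition 2.4.3].

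**DEFINITION 4.** The set $B$ is a *box* if $[a\wedge b,a\vee b]\subset B$ for all $a,b\in B$. It has an *atomic equality* at $\bar v$ if there is an atom $e$ with $\bar v+te\notin B$ for all $t\ne0$.

The sets $\{0\}$ and $-V_+$, order intervals and bands are boxes, as are products of boxes. Mixed systems of equalities and inequalities are therefore included.

**DEFINITION 5.** Call $\eta\in V_+^*$ *diffuse* if it vanishes on all atoms. A subspace $Z\subset V$ is *thin* (compare [8]) if, for every nonzero diffuse $\eta$, some nonzero $\theta\in V^*$ with $|\theta|\le\eta$ vanishes on $Z$. A linear $T:X\to V$ is *dominated* if it is order bounded on the unit ball. We call $(X,V)$ a *Lyapunov pair* if every dominated operator has thin range.

**PROPOSITION 3.** *Let $V$ be order continuous. Then finite-dimensional subspaces of $V$ are thin. Moreover, $(X,V)$ is a Lyapunov pair in each of the following cases:*

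(a) *$\dim X<\infty$;*

(b) *$V$ is atomic;*

(c) *$V$ is a Banach lattice in which every nonzero atomless band has density character greater than that of $X$.*

**THEOREM 1 (KUHN–TUCKER CONDITIONS).** *Let $V$ be order continuous and let (2.4) hold with some $\gamma\ge0$. Then there are $\nu_1,\nu_2\in V_+^*$ with $\nu_1+\nu_2\in U_\rho$, $\nu_1-\nu_2\in P^\circ$ and*
$$0\in\partial^\diamond f(\bar x)+\nu_1\partial^\diamond g(\bar x)-\nu_2\partial^\diamond g(\bar x)+G^\circ.\tag{2.5}$$
*Suppose in addition that one of the following holds:*

(a) *$B-V_+\subset B$;*

(b) *$B$ is a box and $(X,V)$ is a Lyapunov pair;*

(c) *$V$ is atomic;*

(d) *$B$ is a box with no atomic equality at $\bar v$, $X$ contains no isomorphic copy of $\ell_1$, and $\gamma>0$.*

*Then there is $\mu\in P^\circ\cap U_\rho$ such that*
$$0\in\partial^\diamond f(\bar x)+\mu\,\partial^\diamond g(\bar x)+G^\circ.\tag{2.6}$$
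*In particular, (2.3) holds.*

When $\rho=c\|\cdot\|$, the condition $\mu\in U_\rho$ says that $\|\mu\|\le c$.

For boxes without atomic equalities, calmness can be replaced by a condition on the gradients alone. Write $d_P(v)=\inf_{w\in P}\rho(v-w)$.

**THEOREM 2.** *Let $V$ be order continuous and let $B$ be a box with no atomic equality at $\bar v$. Consider the condition*
$$f^\circ(\bar x;y)+\sup_{T\in\partial g(\bar x)}d_P(Ty)\ge\gamma\|y\|\qquad(y\in G).\tag{2.7}$$

(a) *Suppose that $B-V_+\subset B$ or that $(X,V)$ is a Lyapunov pair. Then (2.3) holds with some $\mu\in U_\rho$ if and only if (2.7) holds with $\gamma=0$.*

(b) *If $X$ contains no isomorphic copy of $\ell_1$ and (2.7) holds with $\gamma>0$, then (2.3) holds with some $\mu\in U_\rho$.*

*The same statements hold for the derivatives and gradients of Definition 2.*

**PROPOSITION 4.** *Let $V$ be order continuous and let $B$ be a box with no atomic equality at $\bar v$. Then* (R) *implies (2.3), and hence (2.7) with $\gamma=0$ for a suitable $\rho$.*

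So Reiland's theorem is correct in this setting, and (2.7) with $\gamma=0$ is weaker than his hypotheses. Example 3 shows that it is strictly weaker.

We turn to the converse of Theorem 1. For fixed $X$ and $V$, say that a nonempty convex set $B$ has the *Kuhn–Tucker property* if, for all $f,g,\bar x,G,\rho$ as above, (2.4) with $\gamma=0$ implies (2.3) with some $\mu\in U_\rho$. This definition uses the larger gradients, so the failures below are also failures of (2.6).

**THEOREM 3.** *Let $V$ be an order complete Banach lattice.*

(a) *The cone $-V_+$ has the Kuhn–Tucker property if and only if $V$ is order continuous.*

(b) *The following are equivalent:*

- *$\{0\}$ has the property;*
- *every box has the property;*
- *$V$ is order continuous and $(X,V)$ is a Lyapunov pair.*

*If $X$ or $V$ is separable, these hold exactly when $V$ is order continuous and either $\dim X<\infty$ or $V$ has no nonzero separable atomless band.*

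(c) *Every closed convex set has the property if and only if $V$ is order continuous and atomic.*

(d) *Suppose that $V$ is order continuous and has a nonzero separable atomless band, and that $X$ contains a copy of $\ell_1$. Then (2.3) fails for some problem in which $B$ is a box with no atomic equality and (2.4) holds with $\gamma>0$.*

*In* (a), *in* (c), *and in* (b) *when $X$ or $V$ is separable, failure of the property is shown by a problem with $f$ linear, $A=G=X$, $\rho$ a multiple of the norm and $\bar x$ a local minimum of $F$, for which no multiplier of any norm satisfies (2.3).*

**REMARK.** Let $V=L_p[0,1]$ with $1\le p<\infty$. Calmness gives a single multiplier for inequality constraints on every $X$. It does so for all boxes exactly when $\dim X<\infty$, and calmness with a positive rate does so exactly when $X$ contains no copy of $\ell_1$. For $V=L_p(\{0,1\}^{\omega_1})$, all boxes have the property for every separable $X$. For $V=L_\infty[0,1]$, even $-V_+$ fails to have it.

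## 3. Examples and proofs

### 3.1. Proofs for Section 2.1

We first justify the definition of $\operatorname{ls}q$. Let $E=\{v:(q(t)-v)^+\to0\}$. This set is closed and contains every upper bound of $q$. It is bounded below by every lower bound of $q$. It is directed downward, because
$$(q-v\wedge w)^+=(q-v)^+\vee(q-w)^+.$$
By order continuity, $E$ contains its infimum. The operation $\operatorname{ls}$ is clearly subadditive and positively homogeneous.

**PROOF OF PROPOSITION 2.** By (2.1), the supremum in Definition 2 exists and $|g^\diamond(\bar x;y)|\le\|y\|k$. Subadditivity follows by splitting the increment from $z$ to $z+y+y'$ at $z+y'$. Homogeneity follows by rescaling $t$ and $z$. Each supremum in Definition 1 majorizes each quotient in Definition 2 for small $t$, so $g^\diamond\le g^\circ$. Sublinearity of $g^\circ$ is [18, Proposition 1], and $|g^\circ(\bar x;y)|\le\|y\|k$ by (2.1).

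For each $y$, the Hahn–Banach–Kantorovich theorem gives $T\in D$ with $Ty=p(y)$. The rest of (a) is immediate. Since order intervals are weakly compact, Tychonoff's theorem shows that $D$ is compact for pointwise weak convergence. Hence $\nu D$ is weak\* compact, and $\max_{T\in D}\nu(Ty)=\nu(p(y))$. ∎

### 3.2. Examples and proofs for Section 2.2

Until the proof of Theorem 3, $V$ is order continuous.

**PROOF OF PROPOSITION 3.** Let $\eta\ne0$ be diffuse. Its carrier has no atoms, so it contains an infinite disjoint sequence of nonzero positive elements. Let $Q_i$ be the projections onto the bands they generate. The functionals $\eta Q_i$ are nonzero and disjoint. If $\dim Z<n$, some nontrivial combination $\theta=\sum_{i=1}^nc_i\eta Q_i$ with $|c_i|\le1$ vanishes on $Z$. This proves the first assertion and (a). In case (b) there is no nonzero diffuse functional.

For (c), suppose that $T$ is dominated and that $\eta$ witnesses that $TX$ is not thin. By the Hahn–Banach theorem, $TX$ is dense in $V$ for the seminorm $\eta(|\cdot|)$. Take $u>0$ in the carrier of $\eta$.

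On $[0,u]$ this seminorm gives the norm topology. Indeed, suppose that $|v_n|\le u$ and $\eta(|v_n|)\le2^{-n}$. Then $\sup_{j\ge n}|v_j|$ decreases to an element of the carrier annihilated by $\eta$, hence to $0$. So $\|v_n\|\to0$.

It follows that $[0,u]$ has density character at most that of $X$. The same is true of its closed span, which is the atomless band generated by $u$. This contradicts the hypothesis. ∎

In what follows, $(a,p)$ is either $(f^\diamond(\bar x;\cdot),g^\diamond(\bar x;\cdot))$ or $(f^\circ(\bar x;\cdot),g^\circ(\bar x;\cdot))$. The corresponding gradients of $f$ and $g$ are denoted by $C$ and $D$. A *pair* is an element $\pi=(\nu_1,\nu_2)$ of $V_+^*\times V_+^*$, and we put
$$h_\pi(y)=a(y)+\nu_1(p(y))+\nu_2(p(-y)).$$
The pair is *disjoint* if $\nu_1\wedge\nu_2=0$. It is *disjoint on atoms* if $\nu_1(e)\nu_2(e)=0$ for every atom $e$.

**LEMMA 1.** *Assume (2.4), and let $(a,p)$ be given by Definition 2. There is a net $\mu_\alpha\in U_\rho$ with*
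$$\sup_{b\in B}\mu_\alpha(b-\bar v)\le\varepsilon_\alpha\to0$$
*such that $(\mu_\alpha^+,\mu_\alpha^-)$ converges weak\* to a pair $\pi$ with $h_\pi\ge0$ on $G$.*

**PROOF.** Fix $y_1,\dots,y_m\in G$ and $\varepsilon>0$. We shall find $\mu\in U_\rho$ such that, for every $j$,
$$\sup_{b\in B}\mu(b-\bar v)\le\varepsilon,\qquad a(y_j)+\mu^+(p(y_j))+\mu^-(p(-y_j))\ge-9\varepsilon.\tag{3.1}$$
The lemma then follows by directing the finite sets and the numbers $\varepsilon$ in the usual way and using the compactness of $U_\rho$.

*Rescaling.* Write $|s|$ for the $\ell_1$ norm on $\mathbb R^m$. Let $\Delta=\{s\in\mathbb R_+^m:|s|\le1\}$ and $z(s)=\sum s_jy_j$. For small $t>0$ define
$$f_t(s)=\frac{f(\bar x+tz(s))-f(\bar x)}t,\qquad g_t(s)=\frac{g(\bar x+tz(s))-\bar v}t,\qquad d_t(v)=\frac{d_B(\bar v+tv)}t.$$
There is $L>0$, independent of small $t$, such that on $\Delta$
$$|f_t(s)-f_t(s')|\le L|s-s'|,\qquad\rho(g_t(s)-g_t(s'))\le L|s-s'|.$$
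The function $d_t$ is convex and $1$-Lipschitz for $\rho$.

Choose an $\varepsilon/L$-net $s^1,\dots,s^n$ of $\Delta$. Put $\beta=(1+\log n)/\varepsilon$, choose an integer $N\ge\beta L^2/(2\varepsilon)$, and let $\Gamma=\Delta\cap N^{-1}\mathbb Z^m$. None of these choices depends on $t$. For $s\in\Gamma$ with $|s|<1$, let $s^{(j)}\in\Gamma$ be obtained by adding $1/N$ to the $j$th coordinate, and put
$$q_j(s)=N[g_t(s^{(j)})-g_t(s)].$$

Now fix $t\le\varepsilon/L$ so small that
$$f_t+d_t\circ g_t\ge-\varepsilon\quad\text{on }\Delta\tag{3.2}$$
and, for all such $s$ and $j$,
$$N[f_t(s^{(j)})-f_t(s)]\le a(y_j)+\varepsilon,\qquad\rho\big((\pm q_j(s)-p(\pm y_j))^+\big)\le\varepsilon.\tag{3.3}$$
We can achieve (3.2) by (2.4), since the functions on its left are equi-Lipschitz on the compact set $\Delta$. The finitely many conditions (3.3) follow from (2.2) for $f$ and $g$, with step $t/N$. There we take $z=Nz(s)$ and $y=y_j$ for the plus sign, and $z=Nz(s)+y_j$ and $y=-y_j$ for the minus sign.

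*Smoothing.* Let $\mu_i\in U_\rho$ be a subgradient of $d_t$ at $g_t(s^i)$, and let
$$l_i(v)=d_t(g_t(s^i))+\mu_i(v-g_t(s^i)).$$
Then $l_i\le d_t$. Evaluating at $v=(b-\bar v)/t$ for $b\in B$ gives
$$\mu_i(b-\bar v)\le t\rho(g_t(s^i))\le tL\le\varepsilon.\tag{3.4}$$
Put $\varphi(v)=\beta^{-1}\log\sum_ie^{\beta l_i(v)}$. We have $\max l_i\le\varphi\le\max l_i+\varepsilon$. By the choice of the net,
$$d_t\circ g_t-2\varepsilon\le\varphi\circ g_t\le d_t\circ g_t+\varepsilon\quad\text{on }\Delta.\tag{3.5}$$
The derivative $\varphi'(v)$ is a convex combination of the $\mu_i$. The second derivative in a direction $w$ is $\beta$ times a variance of the numbers $\mu_i(w)$. Hence
$$\varphi(v+w)\le\varphi(v)+\varphi'(v)w+\tfrac12\beta\rho(w)^2.\tag{3.6}$$

*Minimizing.* Let $s$ minimize $\Phi(s)=f_t(s)+\varphi(g_t(s))+5\varepsilon|s|$ on $\Gamma$. By (3.2) and (3.5), $\Phi(0)\le\varepsilon$, while $\Phi\ge2\varepsilon$ at points of norm one. So $|s|<1$.

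Put $\mu=\varphi'(g_t(s))\in U_\rho$. The first part of (3.1) follows from (3.4). Since $\rho(q_j(s))\le L$, (3.3) and (3.6) give
$$0\le N[\Phi(s^{(j)})-\Phi(s)]\le a(y_j)+\mu(q_j(s))+7\varepsilon.$$
Finally, by (3.3),
$$\mu(q_j(s))=\mu^+(q_j(s))+\mu^-(-q_j(s))\le\mu^+(p(y_j))+\mu^-(p(-y_j))+2\varepsilon.$$
This proves (3.1). ∎

**LEMMA 2.** *Let $\pi=(\nu_1,\nu_2)$ be a pair.*

(a) *If $h_\pi\ge0$ on $G$, then $0\in C+\nu_1T_1-\nu_2T_2+G^\circ$ for some $T_1,T_2\in D$.*

(b) *If $\pi$ is disjoint, then $\nu_1D-\nu_2D\subset(\nu_1-\nu_2)D$.*

**PROOF.** By Proposition 2, $C+\nu_1D-\nu_2D$ is weak\* compact and convex, with support function $h_\pi$. If it missed $-G^\circ$, strict separation would give $y\in G$ with $h_\pi(y)<0$. This proves (a).

For (b), let $Q$ be the projection onto the carrier of $\nu_1$. Then
$$\nu_1T_1-\nu_2T_2=(\nu_1-\nu_2)(QT_1+(I-Q)T_2).\qquad∎$$

Suppose now that $B$ is a box. Let $\Pi=\Pi_\rho$ be the set of pairs such that
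$$\nu_1+\nu_2\in U_\rho,\qquad\nu_1((b-\bar v)^+)=\nu_2((b-\bar v)^-)=0\quad(b\in B).$$
This set is weak\* compact and convex, and $\nu_1-\nu_2\in P^\circ\cap U_\rho$ for each of its elements. Since $[\bar v\wedge b,\bar v\vee b]\subset B$, every $\mu\in V^*$ satisfies
$$\max\{\mu^+((b-\bar v)^+),\ \mu^-((b-\bar v)^-)\}\le\sup_{c\in B}\mu(c-\bar v)\qquad(b\in B).\tag{3.7}$$
In particular, $(\mu^+,\mu^-)\in\Pi$ whenever $\mu\in P^\circ\cap U_\rho$. If $B$ has no atomic equality at $\bar v$, every pair in $\Pi$ is disjoint on atoms.

**LEMMA 3.** *Let $(\nu_1,\nu_2)\in\Pi$ be disjoint on atoms and let $Z$ be thin. There is a disjoint pair $(\lambda_1,\lambda_2)\in\Pi$ with $\lambda_1+\lambda_2=\nu_1+\nu_2$ and $\lambda_i=\nu_i$ on $Z$.*

**PROOF.** Put $\nu=\nu_1+\nu_2$. Consider the set of $\lambda$ such that $(\lambda,\nu-\lambda)\in\Pi$ and $\lambda$ agrees with $\nu_1$ on $Z$ and on all atoms. It is nonempty, convex and weak\* compact, so it has an extreme point $\lambda$.

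The functional $\eta=\lambda\wedge(\nu-\lambda)$ is diffuse and vanishes on all the elements $(b-\bar v)^\pm$. If $\eta\ne0$, take $\theta\ne0$ with $|\theta|\le\eta$ and $\theta|_Z=0$. Then both $\lambda\pm\theta$ belong to the set, contrary to extremality. Thus $(\lambda,\nu-\lambda)$ is disjoint. ∎

We use this lemma through the following identity, valid when $\lambda_1+\lambda_2=\nu_1+\nu_2$:
$$\lambda_1T_1-\lambda_2T_2=\nu_1T_1-\nu_2T_2+(\lambda_1-\nu_1)(T_1+T_2).\tag{3.8}$$

**LEMMA 4.** *Let $B$ be a box with no atomic equality at $\bar v$, let $X$ contain no copy of $\ell_1$, and let $\gamma>0$. Suppose that for each $x^*\in X^*$ with $\|x^*\|\le\gamma$ there is $\pi\in\Pi$ with $h_\pi\ge x^*$ on $G$. Then some disjoint $\pi\in\Pi$ satisfies $h_\pi\ge0$ on $G$.*

**PROOF.** The set $\Sigma=\{\pi\in\Pi:h_\pi\ge0\text{ on }G\}$ is nonempty and weak\* compact. With $k$ as in (2.1), the function
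$$\omega(\pi)=(\nu_1\wedge\nu_2)(k)=\inf_{0\le v\le k}[\nu_1(v)+\nu_2(k-v)]$$
is upper semicontinuous. We show that each relatively open set $\{\pi\in\Sigma:\omega(\pi)<\varepsilon\}$ is dense in $\Sigma$.

Fix $\pi=(\nu_1,\nu_2)\in\Sigma$ and take $T_1,T_2$ from Lemma 2(a). Put $T=T_1+T_2$ and $\nu=\nu_1+\nu_2$. We claim that the image of the unit ball under $T$ is totally bounded for $\nu(|\cdot|)$. By Kakutani's theorem, the ideal generated by $k$ is a space $C(K)$, on which $\nu$ is a measure, and $T:X\to C(K)$ is bounded. By Rosenthal's theorem [20], each bounded sequence in $X$ has a weakly Cauchy subsequence. The image of this subsequence converges pointwise and boundedly on $K$, so it is Cauchy in $L_1(\nu)$. The claim follows.

For each finite-dimensional $Z\subset V$, let $\pi_Z=(\lambda_1^Z,\lambda_2^Z)$ be given by Lemma 3. Then $\pi_Z\to\pi$ weak\* as $Z$ increases. Put $r_Z=(\lambda_1^Z-\nu_1)T$. Since $|\lambda_1^Z-\nu_1|\le\nu$, the claim gives $\|r_Z\|\to0$. (This step is a form of the approximate Lyapunov theorem [22].) By (3.8), $h_{\pi_Z}\ge r_Z$ on $G$.

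If $r_Z=0$, put $\pi_Z''=\pi_Z$. Otherwise choose $\pi_Z'\in\Pi$ with $h_{\pi_Z'}\ge-\gamma r_Z/\|r_Z\|$ on $G$, and put
$$\pi_Z''=(1-t_Z)\pi_Z+t_Z\pi_Z',\qquad t_Z=\frac{\|r_Z\|}{\gamma+\|r_Z\|}.$$
Since $h_\pi$ is affine in $\pi$, we have $\pi_Z''\in\Sigma$. Moreover $\pi_Z''\to\pi$ and $\omega(\pi_Z'')\le t_Z\rho(k)\to0$. This proves density.

Baire's theorem now gives $(\nu_1,\nu_2)\in\Sigma$ with $(\nu_1\wedge\nu_2)(k)=0$. Let $Q$ be the projection onto the band generated by $k$. The pair $(\nu_1Q,\nu_2Q)\in\Pi$ is disjoint. It lies in $\Sigma$ because $p$ takes its values in that band. ∎

**PROOF OF THEOREM 1.** Take $\mu_\alpha$ and $\pi=(\nu_1,\nu_2)$ from Lemma 1. Passing to the limit gives $\nu_1+\nu_2\in U_\rho$ and $\nu_1-\nu_2\in P^\circ$. Lemma 2(a) gives (2.5), say with operators $T_1,T_2$. For an atom $e$ we have $\mu_\alpha^\pm(e)=\mu_\alpha(e)^\pm$, so $\pi$ is disjoint on atoms. If $B$ is a box, then $\pi\in\Pi$ by (3.7).

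By Lemma 2(b), it remains to obtain (2.5) with a disjoint pair whose difference lies in $P^\circ\cap U_\rho$.

(a) Each $\mu_\alpha$ is bounded above on $-V_+$ and is therefore positive. Thus $\nu_2=0$.

(b) The operator $T_1+T_2$ is dominated. Apply Lemma 3 to its range and use (3.8).

(c) The functional $\nu_1\wedge\nu_2$ vanishes on all atoms, so it is zero.

(d) For $\|x^*\|\le\gamma$, the problem with objective $f-x^*$ satisfies (2.4) with rate $0$. Lemma 1 and (3.7), applied to these problems, verify the hypothesis of Lemma 4. Now apply Lemma 2(a) to the resulting disjoint pair. ∎

**PROOF OF THEOREM 2.** The argument is the same for both choices of $(a,p)$. By the Hahn–Banach theorem,
$$d_P(v)=\max\{\mu(v):\mu\in P^\circ\cap U_\rho\}.$$
If $0\in C+\mu T+G^\circ$ with such a $\mu$ and $T\in D$, then $a(y)+d_P(Ty)\ge0$ on $G$. This proves necessity in (a).

Conversely, assume (2.7). For $\mu\in P^\circ\cap U_\rho$ and $T\in D$ we have $(\mu^+,\mu^-)\in\Pi$ and
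$$\mu(Ty)\le\mu^+(p(y))+\mu^-(p(-y)).$$
Hence $\max_{\pi\in\Pi}h_\pi(y)\ge\gamma\|y\|$ on $G$.

Let $\|x^*\|\le\gamma$. The function $h_\pi(y)-x^*(y)$ is convex in $y$, and is continuous and affine in $\pi$ on the compact convex set $\Pi$. By the minimax theorem [3], some $\pi\in\Pi$ has $h_\pi\ge x^*$ on all of $G$. Part (b) now follows from Lemmas 4 and 2.

For (a), take $x^*=0$. If $B-V_+\subset B$, the definition of $\Pi$ forces $\nu_2=0$, and Lemma 2 applies. If $(X,V)$ is a Lyapunov pair, recall that $\pi$ is disjoint on atoms and argue as in Theorem 1(b). ∎

**PROOF OF PROPOSITION 4.** Let $D=\partial g(\bar x)$. Let $\widehat H$ be the union of the sets $\nu_1D-\nu_2D$ over all $\rho$ and all pairs in $\Pi_\rho$. It contains $H^*$, and it is a convex cone by Proposition 2(b).

Take $\nu_1T_1-\nu_2T_2\in\widehat H$ and a finite-dimensional subspace $E\subset X$. Apply Lemma 3 with $Z=(T_1+T_2)E$. By (3.8) and Lemma 2(b), some element of $H^*$ agrees with $\nu_1T_1-\nu_2T_2$ on $E$. Since $H^*$ is weak\* closed, $H^*=\widehat H$. In particular $H^*$ is convex.

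Reiland's argument now applies. The cone $J$ is the prepolar of $H^*$, so $J^\circ=H^*$. At a local minimum, $0\in\partial f(\bar x)+M^\circ$ for every convex cone $M$ contained in the contingent cone [18, Proposition 6]. For $M=G\cap J$ we have $M^\circ=G^\circ+H^*$ by (R), which gives (2.3). Then (2.7) holds with $\gamma=0$ and $\rho(v)=|\mu|(|v|)$. ∎

**PROOF OF THEOREM 3.** The positive assertions follow from Theorem 1 and Proposition 3. For the second part of (b), note that a separable $V$ with no nonzero separable atomless band is atomic.

All the counterexamples have $\bar x=0$ and $A=G=X$, and use the following curve. Given $w_0,w_1,\dots\in V$ with $|w_n|\le u$, put
$$\psi(t)=\sum_{n\ge0}c_n(t)w_n\qquad(t\ge0),$$
where $c_n(t)$ is the length of $[0,t]\cap[2^{-n-1},2^{-n}]$. Then $|\psi(t)-\psi(t')|\le|t-t'|u$. For $0<t\le1$, define $n=n(t)$ by $2^{-n}<t\le2^{1-n}$. For this $n$,
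$$c_n(t)=2^{-n-1}\ge t/4.\tag{3.9}$$

*Step 1: $V$ is not order continuous.* Since $V$ is order complete, there is a sequence $w_n\downarrow0$ with $\|w_n\|\ge1$ [1, Theorem 4.9]. Let $g(x)=\psi(\|x\|)$, and let $f$ be a linear functional of norm one. Let $B$ be $\{0\}$ or $-V_+$, and let $\rho=4\|\cdot\|$.

By (3.9), $d_B(g(x))=4\|g(x)\|\ge\|x\|$ for $\|x\|\le1$. So $0$ is a local minimum of $F$. On the ball of radius $2^{-n}$, (2.1) holds with $k=w_n$. Therefore $\partial g(0)=\{0\}$, and (2.3) fails. This proves (a). From now on $V$ is order continuous.

*Step 2: a representation.* Let $\eta\ne0$ be diffuse. Such an $\eta$ can be chosen with its carrier in any given nonzero atomless band. Take $u>0$ in the carrier with $\eta(u)=1$. Let $W$ be the band generated by $u$, with projection $Q$ and disjoint complement $W^d$.

By Kakutani's theorem, the completion of $W$ for $\eta(|\cdot|)$ is $L_1(m)$ for a probability measure $m$, with $u=1$. The interval $[-u,u]$ of $V$ is weakly compact. It is therefore closed, as well as dense, in the corresponding interval of $L_1(m)$. Thus $L_\infty(m)\subset W$, and $m$ is atomless. By order continuity, $L_\infty(m)$ is norm dense in $W$, and each $\mu\in V^*$ is given on $L_\infty(m)$ by a density in $L_1(m)$.

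Choose independent random signs $r_0,r_1,\dots$ of mean zero, and put
$$\eta_n(v)=\int r_n\,Qv\,dm,\qquad\sigma(v)=\int|Qv|\,dm.$$
Then $|\eta_n(v)|\le\sigma(v)\le\eta(|v|)$, and $\eta_n(v)\to0$ for each $v$. In the remaining steps $\psi$ is built from $w_n=r_n$, so that
$$\eta_n(\psi(t))=2^{-n-1}\ge t/4\qquad\text{for }n=n(t).\tag{3.10}$$

*Step 3: $V$ is not atomic.* Then $V$ has a nonzero atomless band, and Step 2 applies. Put $g(x)=\psi(\|x\|)$ and
$$B=\{v:\eta_n(v)\le2^{-n-2}\text{ for all }n\}.$$
With $\rho=8\|\eta\|\,\|\cdot\|$, (3.10) gives $d_B(g(x))\ge\|x\|$ for $\|x\|\le1$. So $0$ is a local minimum of $F$ for any linear $f$ of norm one.

Let $\mu\in P^\circ$ have density $\phi$. Since $W^d\subset B$, the functional $\mu$ vanishes on $W^d$. If $v\in L_\infty(m)$ is orthogonal to all $r_n$ with $n>N$, then small multiples of $\pm v$ lie in $B$, so $\mu(v)=0$. Hence, for every $N$, $\phi$ lies in the $L_1$-closed span of $\{r_n:n>N\}$. It is therefore tail measurable and has mean zero, so $\phi=0$ by the zero-one law. Thus $P^\circ=\{0\}$ and (2.3) fails. This proves (c).

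*Step 4: equality constraints.* For a dominated $T$ and $x^*\in X^*\setminus\{0\}$, consider
$$f=x^*,\qquad g(x)=Tx+\psi(|x^*(x)|),\qquad B=\{0\}.$$
By (3.10), and since $\eta_n(Ty)\to0$,
$$\liminf_{t\downarrow0}\sigma(g(ty))/t\ge|x^*(y)|/4.$$
So (2.4) holds with $\rho=4\sigma$ and $\gamma=0$.

Each $T'\in\partial g(0)$ satisfies $|T'y-Ty|\le|x^*(y)|u$. Hence $T'=T+x^*(\cdot)w$ for some $w$ with $|w|\le u$, and (2.3) requires
$$(1+\mu(w))x^*+\mu T=0.\tag{3.11}$$

Suppose first that $(X,V)$ is not a Lyapunov pair. Let $T$ and $\eta$ witness this, and use this $\eta$ in Step 2. Let $E_\eta$ be the ideal of $V^*$ generated by $\eta$. It is a Banach space under the norm $\inf\{c:|\theta|\le c\eta\}$. The map $\theta\mapsto\theta T$ from $E_\eta$ to $X^*$ is bounded and injective.

This map is not bounded below. Indeed, let $k$ bound $|T\cdot|$ on the unit ball. The functionals $\eta Q_i$ from the proof of Proposition 3 have norm one in $E_\eta$, while $\|\eta Q_iT\|\le\eta(Q_ik)\to0$. By the open mapping theorem the map is not onto.

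Choose $x^*$ outside its range. If $\mu\in U_\rho\subset E_\eta$ satisfied (3.11), then $\mu T$ would be a multiple of $x^*$, and hence zero. This would give $\mu=0$ and then $x^*=0$, a contradiction. The equivalences in (b) follow.

Suppose next that $\dim X=\infty$ and that $V$ has a nonzero separable atomless band. Take $W$ inside this band. Choose a biorthogonal sequence $(x_j,x_j^*)_{j\ge0}$ with $\|x_j^*\|=1$, and a dense sequence $(z_j)_{j\ge1}$ in $[0,u]$. Put
$$x^*=x_0^*,\qquad Tx=\sum_{j\ge1}2^{-j}x_j^*(x)z_j.$$
The operator $T$ is dominated and compact. Passing to a subsequence of the $r_n$ before forming $\psi$, we may assume that $\|\eta_nT\|\le2^{-n-2}$.

Then (3.10) gives $8\sigma(g(x))\ge|x^*(x)|$ for $\|x\|\le1$. So $0$ is a local minimum of $F$ for $\rho=8\|\eta\|\,\|\cdot\|$. If any $\mu\in V^*$ satisfied (3.11), evaluation at $x_j$ would give $\mu(z_j)=0$ for all $j\ge1$. Then $\mu$ would vanish on $[-u,u]$, and (3.11) would read $x^*=0$. This completes (b).

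*Step 5: $X$ contains $\ell_1$.* Take $W$ separable. After an equivalent renorming, $X$ contains a sequence $(e_n)$ isometrically equivalent to the unit vector basis of $\ell_1$. Let $(s_n)$ be a sequence of $\{-1,1\}$-valued functions that is dense in measure among all such measurable functions.

The Hahn–Banach–Kantorovich theorem gives $T$ with $Te_n=s_n$ and $|Tx|\le\|x\|u$ on $X$. Choose $x^*$ with $\|x^*\|=1$ and $x^*(e_n)=1$ for all $n$. Put
$$f=x^*,\qquad g(x)=Tx+\psi(\|x\|),\qquad B=W^d,\qquad\rho=8\sigma.$$
The band $B$ contains all atoms, so it has no atomic equality. Also $d_B=8\sigma$. As in Step 4, (3.10) gives (2.4), now with $\gamma=1$.

If $T'\in\partial g(0)$, then $|T'e_n-s_n|\le u$, so $0\le s_nT'e_n\le2$ almost everywhere. For any $\mu\in V^*$ with density $\phi$, it follows that
$$\mu(T'e_n)\ge-2\int_{\{s_n\phi<0\}}|\phi|\,dm.$$
The right side exceeds $-1$ for some $n$, whereas (2.3) requires $\mu(T'e_n)=-1$ for all $n$. This proves (d). ∎

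Three examples relate these results to the earlier ones.

**EXAMPLE 1.** Let $X=V=\mathbb R^2$, $A=G=X$, $B=\{0\}$, and
$$f(x)=x_2,\qquad g(x)=(x_1+|x_2|,\ x_1^2+x_2^2).$$
Then $S=\{0\}$, and $\partial g(0)$ consists of the maps $y\mapsto(y_1+\tau y_2,0)$ with $|\tau|\le1$. So $J=\{0\}$ and $H^*=\{(a,b):|b|\le|a|\}$.

All of (R) holds, yet (2.3) fails because $(0,-1)\notin H^*$. The proof of [18, Theorem 2] applies the bipolar theorem to $H^*$, which here is not convex. Condition (2.7) also holds, with the Euclidean norm and $\gamma=0$. Thus atomic equalities must be excluded from Theorem 2(a) and Proposition 4.

**EXAMPLE 2.** Let $X=\mathbb R$, $V=L_p[0,1]$ with $1\le p<\infty$, $A=G=X$ and $B=\{0\}$. Let $f(x)=x$ and $g(x)=\psi(|x|)$, where $\psi$ is built from the Rademacher functions. By (3.10), the error bound $|x|\le4\|g(x)\|$ holds near $0$. Theorem 1(b) therefore gives (2.6) with $\|\mu\|\le4$.

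On the other hand, $\mu(r_n)\to0$ for every $\mu\in V^*$, so $\mu\circ g$ has strict derivative zero at $0$. No $\mu$ satisfies $0\in\partial f(0)+\partial(\mu\circ g)(0)$. Hence Theorem 1 cannot be obtained from a scalarized rule.

**EXAMPLE 3.** Let $X=\mathbb R^2$, $V=L_1[0,1]$, $A=G=X$, $B=-V_+$ and $\bar x=0$. Put
$$g(x)(s)=x_1+sx_2,\qquad f(x)=-x_1-x_2/2.$$
With $\rho$ the norm, both (2.4) and (2.7) hold for $\gamma=0$. The cone $H^*=\{0\}\cup\{(a,b):0<b<a\}$ is not closed, so (R) fails.

## 4. Summary

For a convex constraint set in an order continuous range space, first-order calmness yields a Kuhn–Tucker rule with two positive multipliers. Among order complete Banach lattices, calmness always gives a single multiplier, bounded by the penalty, in exactly the following circumstances:

- for inequalities, when the lattice is order continuous;
- for equalities and boxes, when in addition the spaces form a Lyapunov pair;
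- for all closed convex sets, when the lattice is order continuous and atomic.

For boxes without atomic equalities, Theorem 2 gives a necessary and sufficient condition on the individual problem in the first two situations.

We have not treated nonconvex sets $B$. Also, the counterexamples in Step 4 are calm, but we do not claim that they satisfy an error bound. We do not know whether an error bound gives a single multiplier for $L_p[0,1]$-valued equality constraints on an infinite-dimensional Hilbert space.
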